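# Flow Short: Rectified Flow from Standard Gaussian Noise Is Within a Factor of Two of Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flow never increases convex transport costs, but it does not in general minimize them. We prove that it comes within a universal factor of the minimum quadratic cost. Consider the exact rectified flow induced from the independent coupling of standard Gaussian noise and any target with finite second moment. Between any two times, its root mean square displacement is at most **twice** the 2-Wasserstein distance between the corresponding marginals. The flow also removes at least **half** of the gap between the quadratic cost of its input coupling and the optimal cost. Both bounds hold in every dimension and need no density or smoothness of the target. They extend to probability flow ODEs with exact initial laws, including continuous-time DDIM, and the endpoint bounds pass to every well-defined reflow iterate. The main tool is a nonlinear Hardy inequality for the Jacobian of the flow. Some assumption on the source is necessary: for Gaussian sources with condition number $\kappa$ the worst cost ratio in the plane has order $\kappa$, and for general sources both bounds fail.

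## 1 Introduction

A generative flow pairs each noise vector with a data point. Liu, Gong and Liu [1] introduced rectified flow as a way to learn such a pairing by least squares regression. They proved that the resulting coupling costs no more than the training coupling, for every convex cost. This made the method a scalable alternative to optimal transport (OT), which is hard to compute in high dimensions.

That guarantee compares the flow with a weak baseline. Training usually starts from independent $X_0\sim\mathcal N(0,I)$ and $X_1\sim\pi_1$ on $\mathbb R^d$. Their quadratic cost is $d+\mathbb E\|X_1\|^2$, however small the optimal cost may be.

Comparisons with the optimum have concentrated on exact equality. Khrulkov et al. [2] conjectured that the DDIM map, which equals the first rectified flow map, is optimal. Lavenant and Santambrogio [3] disproved this. Later work found special targets for which equality holds [4, 5], and showed that even restricting to gradient velocities does not ensure optimality [5]. These results leave open how much is lost.

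**The Approximation Ratio Problem.** *Is the cost of the rectified flow from standard Gaussian noise at most a fixed multiple of the optimal cost, uniformly over all targets and all dimensions?*

### Contribution

We answer this question affirmatively for the quadratic cost. For every target with finite second moment, the exact flow $Z_t$ and its marginal laws $\pi_t$ satisfy

$$
W_2(\pi_s,\pi_t)\;\le\;\big(\mathbb E\|Z_t-Z_s\|^2\big)^{1/2}\;\le\;2\,W_2(\pi_s,\pi_t),\qquad 0\le s<t\le 1 .
$$

A single regression problem therefore solves, up to a factor of two, the OT problem between every pair of its marginals. To our knowledge, no constant ratio valid for all targets was known, even for $(s,t)=(0,1)$ in the plane.

A ratio bound says little when the input coupling is already within that ratio of the optimum. For this regime we prove a second bound: the flow achieves at least half of the largest possible reduction in cost.

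All results concern exact velocities and exactly solved ODEs. The factor two cannot be replaced by one [3], but we do not claim that it is sharp.

## 2 Method

Section 2.1 fixes the setting. Section 2.2 describes the results and the idea of the proof, and Section 2.3 treats other interpolation schedules.

### 2.1 Overview

Unless stated otherwise, $X_0\sim\pi_0=\mathcal N(0,I)$ and $X_1\sim\pi_1$ are independent, and $\mathbb E\|X_1\|^2<\infty$. Put $X_t=tX_1+(1-t)X_0$ and $\pi_t=\mathrm{Law}(X_t)$. The rectified flow is

$$
\mathrm dZ_t=v(Z_t,t)\,\mathrm dt,\qquad Z_0=X_0,\qquad v(z,t)=\mathbb E[X_1-X_0\mid X_t=z]. \tag{1}
$$

We write $W_2^2(\mu,\nu)$ for the least value of $\mathbb E\|Y-Y'\|^2$ over couplings of $\mu$ and $\nu$. For $0\le s<t\le1$ and a scale $\lambda>0$, define

$$
C_{\rm flow}=\mathbb E\|Z_t-\lambda Z_s\|^2,\qquad
C_{\rm in}=\mathbb E\|X_t-\lambda X_s\|^2,\qquad
C_{\rm opt}=W_2^2\big(\mathrm{Law}(X_t),\mathrm{Law}(\lambda X_s)\big).
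$$

The main case is $s=0$, $t=1$, $\lambda=1$. The free scale lets us change the schedule later.

### 2.2 Main Results and Properties

**A universal ratio** [Theorem 3.2(A)]. *In the setting of Section 2.1, $C_{\rm flow}\le4\,C_{\rm opt}$.*

For example, let $\pi_1$ be a standard Gaussian rounded to a grid of mesh $h$. The endpoint cost of the flow is then at most $dh^2$. The bound in [1] tends to $2d$ as $h\to0$.

**Half of the gap is closed** [Theorem 3.2(B)]. *In the same setting, $C_{\rm flow}-C_{\rm opt}\le\frac12(C_{\rm in}-C_{\rm opt})$.*

**Reflow** [Corollary 3.8]. *Every well-defined reflow iterate obeys both endpoint bounds. Among $K$ reflows, one has straightness error at most $3W_2^2(\pi_0,\pi_1)/K$.*

The corresponding numerator in [1] is $d+\mathbb E\|X_1\|^2$.

**Why the ratio is bounded.** Integration by parts writes the cost of the flow as a time integral of $\operatorname{tr}J-d$, where $J$ is the Jacobian of the backward flow map. Split this quantity as

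$$
\operatorname{tr}J-d=\log\det J+\big(\operatorname{tr}J-d-\log\det J\big).
$$

The mean of the first term is an entropy difference, and the optimal map must pay it too. The second term measures distortion. Gaussian smoothing limits how fast the backward flow can stretch any direction. Under this one-sided limit, a Hardy inequality bounds the total distortion by three times the total entropy term. The argument treats each eigenvalue separately, so the constant does not depend on the dimension.

### 2.3 A Nonlinear Extension

Replacing $X_t$ by $\alpha_tX_1+\beta_tX_0$ only rescales the flow and changes its clock. Both bounds survive these operations (Corollary 3.9). They therefore hold for the VP, sub-VP and VE probability flow ODEs and for continuous-time DDIM, as described in [1], when these start from their exact initial laws.

## 3 Theoretical Analysis

The proof is organized as follows.

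- [Section 3.1] We state the main theorem and reduce it to a normalized form.
- [Section 3.2] We express the flow cost through a Jacobian trace and bound the optimal cost by entropy.
- [Section 3.3] We prove the Hardy inequality that controls the trace.
- [Sections 3.4 and 3.5] We prove the two bounds.
- [Section 3.6] We treat reflow and probability flow ODEs.

### 3.1 Existence and Normalization

**Lemma 3.1.** *Equation (1) almost surely has a unique solution on $[0,1)$. The limit $Z_1$ exists almost surely and in $L^2$. The curve $t\mapsto Z_t$ is continuous in $L^2$, and $\mathrm{Law}(Z_t)=\pi_t$ on $[0,1]$.*

*Proof.* For $t<1$, put $u=t/(1-t)$ and $y=z/(1-t)$. Bayes' rule gives

$$
v(z,t)=\frac1{1-t}\left(\frac{\mathbb E\big[X_1e^{-\|y-uX_1\|^2/2}\big]}{\mathbb E\big[e^{-\|y-uX_1\|^2/2}\big]}-z\right). \tag{2}
$$

The Gaussian kernel and its $y$-gradient are bounded. Hence $v$ and $\nabla_zv$ are continuous on $\mathbb R^d\times[0,1)$, which gives uniqueness.

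The laws $\pi_t$ solve the continuity equation with velocity $v$, and $\mathbb E\|v(X_t,t)\|^2\le\mathbb E\|X_1-X_0\|^2$. For a locally Lipschitz velocity that is integrable against such a solution, almost every characteristic exists throughout the time interval, and the characteristics transport the marginals [6, Proposition 8.1.8]. Apply this on each $[0,T]$ with $T<1$. The bound $\mathbb E\int_0^1\|\dot Z_t\|^2\,\mathrm dt\le\mathbb E\|X_1-X_0\|^2$ gives the remaining claims. ∎

**Theorem 3.2.** *Let $X_0\sim\mathcal N(0,I)$ be independent of $X_1$, with $\mathbb E\|X_1\|^2<\infty$. For all $d\ge1$, $0\le s<t\le1$ and $\lambda>0$,*

$$
\text{(A)}\quad C_{\rm flow}\le4\,C_{\rm opt},\qquad\qquad
\text{(B)}\quad C_{\rm flow}\le\tfrac12\,(C_{\rm opt}+C_{\rm in}).
$$

We will use the following **rescaling rule**. Suppose $\tilde X_\tau=c(\tau)X_{t(\tau)}$ for differentiable functions $c>0$ and $t$. Then

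$$
\mathbb E\big[\dot{\tilde X}_\tau\mid\tilde X_\tau\big]=\dot c\,X_t+c\,\dot t\,v(X_t,t). \tag{3}
$$

Thus $c(\tau)Z_{t(\tau)}$ is the flow of the expected velocity of $\tilde X$.

**The normalized flow.** Let $X$ be bounded with $\mathbb E\|X\|^2=d$, and let $G\sim\mathcal N(0,I)$ be independent of $X$. For $a\in(0,1)$, put

$$
b=\sqrt{1-a^2},\qquad Y_a=aX+bG .
$$

Then $\mathbb E\|Y_a\|^2=d$. Let $p_a$ be the density of $Y_a$, and define

$$
m_a(y)=\mathbb E[X\mid Y_a=y],\qquad \Gamma_a(y)=\operatorname{Cov}(X\mid Y_a=y),\qquad e(a)=\mathbb E\operatorname{tr}\Gamma_a(Y_a).
$$

Differentiating Bayes' formula gives $\nabla m_a=(a/b^2)\Gamma_a$ and $-\nabla\log p_a(y)=(y-am_a(y))/b^2$. The expected velocity $w_a(y)=\mathbb E[\dot Y_a\mid Y_a=y]$ therefore satisfies

$$
w_a(y)=\frac{m_a(y)-ay}{b^2},\qquad
y-aw_a(y)=-\nabla\log p_a(y),\qquad
B_a:=\nabla w_a=\frac a{b^4}\big(\Gamma_a-b^2I\big). \tag{4}
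$$

Fix $0<a_0<a_1<1$, with corresponding $b_0,b_1$. Let $\dot U_a=w_a(U_a)$ with $U_{a_0}\sim p_{a_0}$. By Lemma 3.1 and (3), $U_a\sim p_a$. Since $B_a$ is bounded on $[a_0,a_1]\times\mathbb R^d$, the flow maps are bi-Lipschitz diffeomorphisms. Define

$$
k(a)=\mathbb E\langle U_a,U_{a_0}\rangle,\qquad
k_*(a)=\max_{Y\sim p_a,\;Y'\sim p_{a_0}}\mathbb E\langle Y,Y'\rangle,\qquad
k_{\rm in}=\mathbb E\langle Y_{a_1},Y_{a_0}\rangle=d\,(a_0a_1+b_0b_1).
$$

**Proposition 3.3.** *In the normalized setting,*

$$
d-k(a_1)\le4\,\big(d-k_*(a_1)\big), \tag{5}
$$

$$
k(a_1)-k_{\rm in}\ge\tfrac12\big(k_*(a_1)-k_{\rm in}\big). \tag{6}
$$

*Proof of Theorem 3.2 from Proposition 3.3.* First let $0<s<t<1$, and let $X_1$ be bounded. If $X_1=0$ almost surely, the three costs coincide. Otherwise put

$$
\sigma^2=\mathbb E\|X_1\|^2/d,\qquad X=X_1/\sigma,\qquad G=X_0,\qquad n_t=\sqrt{t^2\sigma^2+(1-t)^2}.
$$

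Then $X_t=n_tY_a$ for $a=t\sigma/n_t$, and $Z_t=n_tU_a$ by (3). Let $a_0,a_1$ correspond to $s,t$. Expanding the square gives

$$
C_{\rm flow}=d\,(n_t-\lambda n_s)^2+2\lambda n_sn_t\,\big(d-k(a_1)\big).
$$

The same formula gives $C_{\rm opt}$ and $C_{\rm in}$ when $k(a_1)$ is replaced by $k_*(a_1)$ and $k_{\rm in}$, respectively. Hence (5) implies (A), and (6) implies (B).

For general $X_1$, apply this to $X_1^n=X_1\mathbf 1\{\|X_1\|\le n\}$. By (2), the velocities converge to $v$ locally uniformly on $\mathbb R^d\times[0,1)$. Continuous dependence for ODEs gives $Z^n_t\to Z_t$ almost surely for each $t<1$. By Fatou's lemma, $C_{\rm flow}\le\liminf_n C^n_{\rm flow}$. The other two costs converge because $X_1^n\to X_1$ in $L^2$.

Finally, all three costs are continuous in $(s,t)$, which covers $s=0$ and $t=1$. ∎

Sections 3.2–3.5 prove Proposition 3.3.

### 3.2 Transport Costs as Jacobian Traces

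Let $\Psi_a$ be the backward flow map, so that $\Psi_a(U_a)=U_{a_0}$. Its Jacobian $J_a=\nabla\Psi_a(U_a)$ is the inverse of the forward Jacobian. Hence

$$
\dot J_a=-J_a\,B_a(U_a),\qquad J_{a_0}=I. \tag{7}
$$

Put $H(a)=\int p_a\log p_a-\int p_{a_0}\log p_{a_0}$. This is finite because $|\log p_a|$ grows at most quadratically. The change of variables $p_a=(p_{a_0}\circ\Psi_a)\det\nabla\Psi_a$ and (7) give

$$
H(a)=\mathbb E\log\det J_a=-\int_{a_0}^a\mathbb E\operatorname{tr}B_r(Y_r)\,\mathrm dr. \tag{8}
$$

**Lemma 3.4.** *The flow satisfies*

$$
\frac{d-k(a_1)}{a_1}=\int_{a_0}^{a_1}\big(\mathbb E\operatorname{tr}J_a-d\big)\frac{\mathrm da}{a^2}.
$$

*Proof.* We have $k'(a)=\mathbb E\langle w_a(U_a),\Psi_a(U_a)\rangle$. By (4),

$$
k(a)-ak'(a)=-\int\langle\nabla p_a,\Psi_a\rangle=\mathbb E\operatorname{tr}J_a .
$$

The integration by parts is valid because $\Psi_a$ is Lipschitz and $p_a$ has Gaussian tails. Thus $(d-k)/a$ has derivative $(\mathbb E\operatorname{tr}J_a-d)/a^2$. It vanishes at $a_0$. ∎

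The counterpart for optimal transport is a form of the evolution variational inequality for entropy [6, 7]. We include a proof.

**Lemma 3.5.** *The optimal coupling satisfies*

$$
\frac{d-k_*(a_1)}{a_1}\ge\int_{a_0}^{a_1}\big(d\exp(H(a)/d)-d\big)\frac{\mathrm da}{a^2}.
$$

*Proof.* The function $k_*(a)=d-\frac12W_2^2(p_a,p_{a_0})$ is Lipschitz on $[a_0,a_1]$. Fix an interior point $a$ at which it is differentiable.

By Brenier's theorem [8], the optimal map from $p_a$ to $p_{a_0}$ is $\nabla\psi$ for a convex function $\psi$. This function is finite on $\mathbb R^d$ because $p_a>0$. For every $r$,

$$
k_*(r)\ge\mathbb E\langle Y_r,\nabla\psi(Y_a)\rangle,
$$

with equality at $r=a$. Hence $k_*'(a)=\mathbb E\langle w_a(Y_a),\nabla\psi(Y_a)\rangle$, and (4) yields

$$
k_*(a)-ak_*'(a)=-\int\langle\nabla p_a,\nabla\psi\rangle\ge\int p_a\operatorname{tr}\nabla^2\psi .
$$

Here $\nabla^2\psi$ is the almost everywhere defined Hessian. For the last inequality, recall that the distributional Laplacian of a convex function is a nonnegative measure with absolutely continuous part $\operatorname{tr}\nabla^2\psi$. Test this measure against $p_a$ times a smooth cutoff. The cutoff can be removed because $\nabla\psi$ and $\nabla\log p_a$ belong to $L^2(p_a)$.

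The Monge–Ampère equation $p_a=(p_{a_0}\circ\nabla\psi)\det\nabla^2\psi$ holds almost everywhere [9]. Therefore $\int p_a\log\det\nabla^2\psi=H(a)$. The arithmetic–geometric mean inequality and Jensen's inequality now give

$$
k_*(a)-ak_*'(a)\ge d\exp(H(a)/d).
$$

Integrate as in Lemma 3.4, using $k_*(a_0)=d$. ∎

### 3.3 A Hardy Inequality for the Jacobian

The matrices $B_a(U_a)$ need not commute. The first lemma shows that, for an upper bound on $\operatorname{tr}J_a$, we may treat them as if they did. Write

$$
\varphi(x)=e^x-1-x .
$$

**Lemma 3.6.** *Fix a trajectory. Let $\ell_1(a)\ge\dots\ge\ell_d(a)$ be the eigenvalues of $-B_a(U_a)$, and put $L_i(a)=\int_{a_0}^a\ell_i(r)\,\mathrm dr$. Then*

$$
\operatorname{tr}J_a-d\le\log\det J_a+\sum_{i=1}^d\varphi\big(L_i(a)\big).
$$

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $J_a$. By (7), the $j$-th exterior power of $J_a$ solves a linear ODE whose generator is symmetric, with largest eigenvalue $\ell_1+\dots+\ell_j$. Grönwall's inequality gives

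$$
\sigma_1\cdots\sigma_j\le\exp(L_1+\dots+L_j),
$$

with equality for $j=d$. Thus $(\log\sigma_i)$ is majorized by $(L_i)$. Since the exponential is convex,

$$
\operatorname{tr}J_a\le\sum_i\sigma_i\le\sum_ie^{L_i}.
$$

Now use $\sum_iL_i=\log\det J_a$. ∎

The next lemma bounds the exponential quantity $\varphi(L)$ by a quadratic one. Its hypothesis restricts $L'$ only from above.

**Lemma 3.7.** *Let $L\in C^1[a_0,a_1]$ satisfy $L(a_0)=0$ and $a(1-a/a_1)L'(a)\le\frac12$. Then*

$$
\int_{a_0}^{a_1}\varphi(L(a))\,\frac{\mathrm da}{a^2}\le3\int_{a_0}^{a_1}\Big(1-\frac a{a_1}\Big)^2L'(a)^2\,\mathrm da .
$$

*Proof.* We first construct $F\in C^1(\mathbb R)$ with $F(0)=0$ such that

$$
AF'(x)-3A^2\le F(x)-\varphi(x)\qquad\text{for all }x\in\mathbb R,\ A\le\tfrac12. \tag{9}
$$

Put $y=e^x-1>-1$ and $\eta=3y/(4+2y)$. Define

$$
F(x)=\begin{cases}\varphi(x)+3\eta^2,&y\le1,\\[2pt] \varphi(x)+y-\tfrac14,&y\ge1.\end{cases}
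$$

We have $\varphi'(x)=y$ and $\mathrm d\eta/\mathrm dx=3(1+y)/(2+y)^2$. At $y=1$, both branches of $F-\varphi$ have value $3/4$ and derivative $2$. Hence $F$ is $C^1$.

Suppose $y\le1$, and put $z=2+y\in(1,3]$. Then $F'=6\eta\theta$, where

$$
\theta=\frac z9+\frac{3(z-1)}{z^2}=1-\frac{(3-z)^3}{9z^2}.
$$

The first expression shows $\theta>0$, and the second shows $\theta\le1$. Therefore

$$
AF'-3A^2\le\frac{(F')^2}{12}=3\eta^2\theta^2\le F-\varphi .
$$

Suppose instead $y\ge1$. Then $F'=2y+1\ge3$, so $AF'-3A^2$ is increasing in $A$ on $(-\infty,\frac12]$. Its value at $A=\frac12$ is $y-\frac14=F-\varphi$. This proves (9).

Now set $A(a)=a(1-a/a_1)L'(a)$. By (9),

$$
\frac{\mathrm d}{\mathrm da}\left[\Big(\frac1a-\frac1{a_1}\Big)F(L)\right]=\frac{AF'(L)-F(L)}{a^2}\le\frac{3A^2-\varphi(L)}{a^2}.
$$

The bracket vanishes at both endpoints. Integrating proves the lemma. ∎

### 3.4 The Factor of Two

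*Proof of (5).* Define

$$
Q=\int_{a_0}^{a_1}H(a)\frac{\mathrm da}{a^2},\qquad
R=\int_{a_0}^{a_1}\Big(1-\frac a{a_1}\Big)^2\,\mathbb E\|B_a(Y_a)\|_F^2\,\mathrm da,
$$

where $\|\cdot\|_F$ is the Frobenius norm.

**Step 1: the optimal cost.** Since $d\exp(H/d)-d\ge H$, Lemma 3.5 gives

$$
d-k_*(a_1)\ge a_1Q. \tag{10}
$$

**Step 2: the cost of the flow.** The covariance $\Gamma_a$ is positive semidefinite, so (4) implies $\ell_i(a)\le a/b^2$. Also $0\le1-a/a_1\le1-a$. Hence

$$
a\Big(1-\frac a{a_1}\Big)\ell_i(a)\le\frac{a^2(1-a)}{1-a^2}=\frac{a^2}{1+a}\le\frac12 .
$$

Ordered eigenvalues are continuous, so Lemma 3.7 applies to each $L_i$ on each trajectory. Sum over $i$ and take expectations. Together with Lemma 3.4, Lemma 3.6 and (8), this gives

$$
d-k(a_1)\le a_1(Q+3R). \tag{11}
$$

**Step 3: $R\le Q$.** Let $f(a)=\mathbb E\|w_a(Y_a)\|^2\ge0$. We have $\mathbb E\|m_a(Y_a)\|^2=d-e(a)$ and $\mathbb E\langle m_a(Y_a),Y_a\rangle=ad$. Thus (4) and (8) give

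$$
f(a)=\frac{b^2d-e(a)}{b^4},\qquad H'(a)=af(a). \tag{12}
$$

We use a standard identity for the Gaussian channel [10]: the derivative of the minimum mean square error $e$ with respect to the signal-to-noise ratio $a^2/b^2$ is $-\mathbb E\|\Gamma_a(Y_a)\|_F^2$. That is,

$$
e'(a)=-\frac{2a}{b^4}\,\mathbb E\|\Gamma_a(Y_a)\|_F^2 .
$$

Differentiating $f$ yields

$$
f'(a)=\frac{2a}{b^8}\Big(\mathbb E\|\Gamma_a(Y_a)\|_F^2-2b^2e(a)+b^4d\Big)=\frac2a\,\mathbb E\|B_a(Y_a)\|_F^2 .
$$

Now integrate by parts twice, using $H(a_0)=0$ and $f(a_0)\ge0$:

$$
Q=\int_{a_0}^{a_1}\Big(1-\frac a{a_1}\Big)f(a)\,\mathrm da
\;\ge\;\frac{a_1}2\int_{a_0}^{a_1}\Big(1-\frac a{a_1}\Big)^2f'(a)\,\mathrm da\;\ge\;R .
$$

The last inequality uses $a_1/a\ge1$. By (10) and (11),

$$
d-k(a_1)\le4a_1Q\le4\big(d-k_*(a_1)\big).\qquad ∎
$$

### 3.5 Closing Half of the Gap

We compare both sides of (6) with the minimal regression loss.

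*Proof of (6).* Put $u=a/b$, with endpoints $u_0,u_1$, and regard $e$ as a function of $u$. Define

$$
\mathcal L=b_0b_1(u_1-u_0)\int_{u_0}^{u_1}e(u)\,\mathrm du .
$$

**The optimal coupling gains at most $\mathcal L$.** Since $\mathrm du=\mathrm da/b^3$, equation (12) gives

$$
H(a)=d\log\frac{b_0}b-\mathcal I(u),\qquad \mathcal I(u)=\int_{u_0}^ur\,e(r)\,\mathrm dr .
$$

Hence $d\exp(H/d)\ge(b_0/b)(d-\mathcal I)$. Also $\mathrm da/(a^2b)=\mathrm du/u^2$. Lemma 3.5 and Fubini's theorem now give

$$
\begin{aligned}
\frac{k_*(a_1)}{a_1}
&\le\frac d{a_0}-b_0\int_{u_0}^{u_1}\big(d-\mathcal I(u)\big)\frac{\mathrm du}{u^2}\\
&=d\Big(a_0+\frac{b_0b_1}{a_1}\Big)+b_0\int_{u_0}^{u_1}\Big(1-\frac u{u_1}\Big)e(u)\,\mathrm du .
\end{aligned}
$$

Multiplying by $a_1=b_1u_1$, we obtain

$$
k_*(a_1)-k_{\rm in}\le b_0b_1\int_{u_0}^{u_1}(u_1-u)\,e(u)\,\mathrm du\le\mathcal L .
$$

**The flow gains at least $\mathcal L/2$.** This part is the Jensen argument of [1] on a time window. Take $(X_0,X_1)=(G,X)$ and $\tau=u/(1+u)$, and let $s,t$ correspond to $u_0,u_1$. Then $X_\tau=(1-\tau)Y_a/b$ and $Z_\tau=(1-\tau)U_a/b$.

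Since $X_1-X_0=(X_1-X_\tau)/(1-\tau)$,

$$
\mathbb E\|v(X_\tau,\tau)\|^2=\mathbb E\|X_1-X_0\|^2-\frac{e(u)}{(1-\tau)^2}.
$$

Using Cauchy–Schwarz and $\mathrm du=\mathrm d\tau/(1-\tau)^2$, we find

$$
\mathbb E\|Z_t-Z_s\|^2\le(t-s)\int_s^t\mathbb E\|v(X_\tau,\tau)\|^2\,\mathrm d\tau
=\mathbb E\|X_t-X_s\|^2-(t-s)\int_{u_0}^{u_1}e(u)\,\mathrm du .
$$

On the other hand,

$$
\mathbb E\|X_t-X_s\|^2-\mathbb E\|Z_t-Z_s\|^2=\frac{2(1-s)(1-t)}{b_0b_1}\big(k(a_1)-k_{\rm in}\big).
$$

Because $t-s=(1-s)(1-t)(u_1-u_0)$, it follows that $k(a_1)-k_{\rm in}\ge\mathcal L/2$. ∎

This completes the proofs of Proposition 3.3 and Theorem 3.2.

### 3.6 Reflow and Probability Flow ODEs

Let $\boldsymbol Z^1$ be the flow (1), and let $\boldsymbol Z^{j+1}$ be the rectified flow induced from $(Z_0^j,Z_1^j)$. The straightness error of [1] is

$$
S(\boldsymbol Z)=\int_0^1\mathbb E\|Z_1-Z_0-\dot Z_t\|^2\,\mathrm dt .
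$$

**Corollary 3.8.** *In the setting of Theorem 3.2, assume that $(Z_0^j,Z_1^j)$ is rectifiable in the sense of [1] for $1\le j\le K$. Then the endpoint couplings of $\boldsymbol Z^1,\dots,\boldsymbol Z^{K+1}$ satisfy (A) and (B) with $(s,t,\lambda)=(0,1,1)$, where $C_{\rm in}$ remains the cost of the independent coupling. Moreover,*

$$
\sum_{j=2}^{K+1}S(\boldsymbol Z^j)\le3\,W_2^2(\pi_0,\pi_1).
$$

*Proof.* Put $C_j=\mathbb E\|Z_1^j-Z_0^j\|^2$. As in [1], marginal preservation and conditional Jensen give

$$
S(\boldsymbol Z^{j+1})+C_{j+1}=\int_0^1\mathbb E\|\dot Z_t^{j+1}\|^2\,\mathrm dt\le C_j .
$$

Thus $C_j\le C_1$, and the sum is at most $C_1-W_2^2(\pi_0,\pi_1)$. Apply Theorem 3.2. ∎

**Corollary 3.9.** *Let $(X_0,X_1)$ be as in Theorem 3.2. Let $\alpha,\beta$ be continuous on $[0,1]$, and positive and $C^1$ on $(0,1)$. Assume that $\alpha+\beta>0$ on $[0,1]$ and that $\alpha/(\alpha+\beta)$ is strictly increasing. Then (A) and (B) hold for the interpolation $\alpha_\tau X_1+\beta_\tau X_0$ and its rectified flow, started from its exact initial law.*

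*Proof.* Apply (3) with $c=\alpha+\beta$ and $t=\alpha/(\alpha+\beta)$. For times $\tau<\tau'$, the ratio $c(\tau)/c(\tau')$ is absorbed into $\lambda$. ∎

## 4 Related Works and Discussion

**Exact optimality and straightness.** For a standard Gaussian source, the first rectified flow map is the heat flow map of Kim and Milman [11]. It need not be the Brenier map [3]; Tanana [12] gave an earlier counterexample for the Kim–Milman construction with an anisotropic Gaussian reference. Sufficient conditions for optimality appear in [4, 5], and Pham et al. [13] give sharp conditions for straightness in two classes of targets. Other works modify the algorithm to approach the optimum, through gradient velocities or minibatch OT [14, 15]. Their optimality results need regularity or support assumptions. Theorem 3.2 applies to the unmodified first flow.

**Earlier cost bounds.** Otto and Villani [16] bound the displacement of the Ornstein–Uhlenbeck flow by its length. Their argument bounds the endpoint cost by $2\,\mathrm{KL}(\pi_1\|\pi_0)$, which is infinite for discrete or lower-dimensional data. Eldan, Mikulincer and Zhai [17] bound the Wasserstein distance to a Gaussian by an integrated covariance deviation, similar to our $R$. Their coupling is stochastic, and their estimate rests on Itô's isometry. Lemmas 3.6 and 3.7 take the place of that isometry for the deterministic flow.

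**Sources of the tools.** Separating a Jacobian trace from its log-determinant is standard in transport proofs of Gaussian inequalities [18]. Covariance bounds along the flow underlie the Lipschitz estimates of Mikulincer and Shenfeld [19]. Lemma 3.6 is a classical majorization argument, and Lemma 3.7 uses the Bellman function method.

Comparisons of maximal Gaussian correlation with rate–distortion and estimation-error integrals appear in work on majorizing measures [20, 21]. Bound (B) combines an inequality of this kind with the energy argument of [1]. The main new step of this paper is the pathwise control of the Jacobian that leads to (A).

**Open questions.** The best universal constant in (A) lies in $(1,4]$, and we do not know its value. We also do not know whether a dimension-free ratio holds for the costs $\|\cdot\|^p$ with $1<p<\infty$ and $p\ne2$. Training and discretization errors are not treated here.

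## 5 Toy Examples

Two planar examples show why the source distribution matters.

### 5.1 Anisotropic Gaussian Sources

**Proposition 5.1.** *Let $\pi_0=\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has condition number $\kappa$. For every target with finite second moment, the rectified flow of the independent coupling satisfies*

$$
\mathbb E\|Z_1-Z_0\|^2\le4\kappa\,W_2^2(\pi_0,\pi_1).
$$

*For each $\kappa\ge1$, there is a Gaussian example in $\mathbb R^2$ whose ratio is at least $\kappa/4$ and is unchanged by reflow.*

*Proof.* Rectification commutes with an invertible linear map applied to both endpoints [5]. Thus (A) holds for the cost $\|\Sigma^{-1/2}\cdot\|^2$. Comparing this cost with the Euclidean one gives the upper bound.

For the lower bound, take $G\sim\mathcal N(0,I_2)$, $0<\delta<\pi/4$, and

$$
D=\begin{pmatrix}1&0\\0&\kappa^{-1/2}\end{pmatrix},\qquad
P=\begin{pmatrix}\cos\delta&\sin\delta\\ \sin\delta&\cos\delta\end{pmatrix},\qquad
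T=\begin{pmatrix}1&0\\ \sin2\delta&\cos2\delta\end{pmatrix}.
$$

Let $\pi_0=\mathrm{Law}(DG)$ and $\pi_1=\mathrm{Law}(DPG)$. Since $P\succ0$, the rectified flow map from $\mathcal N(0,I)$ to $\mathcal N(0,P^2)$ is $P$ [4]. The rectified coupling of $\pi_0$ and $\pi_1$ is therefore $(DG,DPG)$. It is fixed by reflow, because $(1-t)I+tP$ is invertible for all $t\in[0,1]$. Its cost is $4(1+\kappa^{-1})\sin^2(\delta/2)$.

Since $TT^\top=P^2$, the pair $(DG,DTG)$ has the same marginals. Its cost is $4\kappa^{-1}\sin^2\delta\le16\kappa^{-1}\sin^2(\delta/2)$. ∎

### 5.2 Clustered Sources

The next example uses separated supports, as do the counterexamples in [5].

**Proposition 5.2.** *For independent couplings of smooth compactly supported densities on $\mathbb R^2$, bound (B) can fail, and (A) can fail with any fixed constant in place of $4$.*

*Proof.* Fix $0<\delta\le1$ and $\varepsilon=\delta/8$. Let $\xi,\xi'$ be uniform signs. Let $N_0,N_1$ have a common smooth centered density supported in the unit disc. Take all four variables independent, and put

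$$
X_0=\xi\,(1,0)+\varepsilon N_0,\qquad X_1=\xi'\,(1,\delta)+\varepsilon N_1 .
$$

Then $C_{\rm opt}\le\delta^2$ and $C_{\rm in}\le2+\delta^2+2\varepsilon^2$.

The variable $X_t$ lies within $\varepsilon$ of one of the four centers $(1-t)\xi(1,0)+t\xi'(1,\delta)$. Almost surely, any continuous process $Z_t$ with the same marginals stays in the union of these four tubes.

For $t\le\frac12$, centers with different $\xi$ are at least $\delta/2>2\varepsilon$ apart. For $t\ge\frac12$, the same holds for centers with different $\xi'$. Hence the tube occupied at time $\frac12$ determines both the initial cluster and the final cluster. At that time each tube has probability $\frac14$.

The two clusters therefore have opposite signs with probability $\frac12$, and so $\mathbb E\|Z_1-Z_0\|^2\ge2(1-\varepsilon)^2$. Letting $\delta\to0$ proves both claims. ∎
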